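# A Short Proof of the Guarantee for OOD Detection with Wild Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Katz-Samuels, Nakhleh, Nowak and Li (2022) train an out-of-distribution (OOD) detector by constrained risk minimization on an unlabeled mixture of in-distribution (ID) and OOD data. Their main proposition says that the trained model is nearly feasible and nearly optimal for the clean OOD risk. We give a short proof from first principles. One identity replaces their lemma on the equivalence of two population problems. One pass through the sample replaces the separate appeals to McDiarmid's inequality, symmetrization and contraction. The printed proposition needs two corrections, both implicit in its original proof, and we show by counterexample that it is false without either. We prove the corrected proposition in full, with explicit constants and a wider range of tolerances.

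## 1. Introduction

A deployed classifier receives a stream of unlabeled inputs, some familiar and some not. The WOODS method of Katz-Samuels et al. (2022) uses this stream to train an OOD detector. It rejects as much of the stream as it can while keeping the ID rejection rate and the classification loss below given levels. Proposition 3.1 of that paper, stated formally as its Proposition B.3, shows that this works without any clean OOD sample.

The only earlier proof we know of is the original one, which has two layers. The first, adapted from Blanchard et al. (2010), uses two arguments by contradiction to match the minimizers of the wild and clean population problems. The second is a uniform deviation bound resting on three theorems: McDiarmid's inequality, symmetrization and contraction.

> The wild population problem never has to be solved: it suffices to compare the trained model with one clean optimum. The deviation bound needed for this comparison follows from an inequality about a single data point, applied once per point.

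The **contributions** of this paper are:

- A complete proof of the guarantee (Appendix A). It uses no result from learning theory and no tail bound other than Markov's inequality.
- Explicit constants, and a choice of tolerance that does not require knowing any Rademacher complexity.
- An account of what is true of the printed statement (Appendix B). That statement allows an unbounded log loss, and it measures complexity under the OOD distribution where its proof uses the ID distribution. Either feature makes it false. For each, we prove the conclusions that survive and refute the others.

## 2. Problem Setup

**Labeled ID Data.** We observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ from a distribution $\mathbb P_{\mathcal{XY}}$ on $\mathbb R^d\times\{0,1\}$, whose input marginal is $\mathbb P_{\rm in}$.

**Unlabeled Wild Data.** We also observe i.i.d. points $\tilde x_1,\dots,\tilde x_m$ from
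$$\mathbb P_{\rm wild}=(1-\pi)\mathbb P_{\rm in}+\pi\mathbb P_{\rm out},\qquad \pi\in(0,1].$$

**Models and Risks.** A parameter $\theta\in\Theta\subset\mathbb R^p$ determines a classifier $f_\theta:\mathbb R^d\to[0,1]$ and an OOD score $g_\theta:\mathbb R^d\to\mathbb R$. With $\sigma(t)=1/(1+e^{-t})$, put
$$
\begin{aligned}
R_0(\theta)&=\mathbb E_{\rm in}\,\sigma(g_\theta(x)), & R_1(\theta)&=\mathbb E_{\rm out}\,\sigma(-g_\theta(x)),\\
C(\theta)&=\mathbb E_{\mathcal{XY}}\,\mathcal L_{\rm cls}(f_\theta(x),y), & W(\theta)&=\mathbb E_{\rm wild}\,\sigma(-g_\theta(x)).
\end{aligned}
$$
We write $\widehat R_0,\widehat C,\widehat W$ for the corresponding sample averages. As usual, suprema over $\Theta$ are assumed measurable.

**Goal.** Given $\alpha,\tau\in[0,1]$, we want to compete with
$$\mathtt{opt}=\inf\{R_1(\theta): R_0(\theta)\le\alpha,\ C(\theta)\le\tau\}.$$

## 3. Method: Comparison with a Clean Optimum

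### 3.1 Learning Objective

For a tolerance $\epsilon$, the estimator is
$$\widehat\theta\in\arg\min\{\widehat W(\theta):\widehat R_0(\theta)\le\alpha+\epsilon,\ \widehat C(\theta)\le\tau+\epsilon\}.\tag{1}$$
Let $\eta_1,\eta_2,\dots$ be independent uniform signs. The Rademacher complexity of a family $h=(h_\theta)$ is
$$\mathfrak R_k(h,\mathbb P)=\mathbb E_{z_1,\dots,z_k\sim\mathbb P}\,\mathbb E_\eta\sup_\theta\frac1k\sum_{i=1}^k\eta_ih_\theta(z_i)\in[0,\infty].$$
For $\delta\in(0,1)$, set
$$s_k=\sqrt{\frac{2\ln(6/\delta)}{k}},\qquad \epsilon_k(\mathbb P)=s_k+2\max_{h\in\{f,g\}}\mathfrak R_k(h,\mathbb P),\qquad \epsilon_k=\max\{\epsilon_k(\mathbb P_{\rm in}),\epsilon_k(\mathbb P_{\rm wild})\}.$$

We use two conditions.

- **(A1)** Some $\theta^*$ satisfies $R_1(\theta^*)=\mathtt{opt}$, $R_0(\theta^*)=\alpha$ and $C(\theta^*)\le\tau$.
- **(A2)** For some $L\ge1$ and both labels $y$, the function $\mathcal L_{\rm cls}(\cdot,y)$ is $L$-Lipschitz and $[0,L]$-valued on the set of classifier outputs.

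**Proposition 3.1.** *Assume (A1) and (A2), and let $c\ge L$. Take $\epsilon=c\epsilon_n$, or more generally any $\epsilon\in[Ls_n,c\epsilon_n]$. With probability at least $1-\delta$, problem (1) is feasible and each of its minimizers satisfies*

1. $R_1(\widehat\theta)\le\mathtt{opt}+(c+1)\,\pi^{-1}(\epsilon_n+\epsilon_m)$,
2. $R_0(\widehat\theta)\le\alpha+(c+1)\,\epsilon_n$,
3. $C(\widehat\theta)\le\tau+(c+L)\,\epsilon_n$.

The proof is in Appendix A.

### 3.2 Relation to the Original Statement

These are the three conclusions of Katz-Samuels et al., with the same dependence on $n$, $m$, $\pi$ and $\delta$. Their Assumption B.2 implies (A1). It requires that $R_0(\theta^*)=\alpha$, that $C(\theta^*)\le\tau$, and that $\theta^*$ minimize $R_1$ even when the classification constraint is dropped. The two corrections are the following.

**The classification loss.** Their text introduces the proposition as a result about the hinge loss, and the hinge loss appears in the proof. The displayed statement instead uses the log loss on all of $[0,1]$. Their Lemma B.4 treats the classification loss as bounded and Lipschitz, which is true of the hinge loss and false of that log loss. Condition (A2) makes the requirement explicit.

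**The distributions in $\epsilon_k$.** The printed maximum ranges over $\mathbb P_1=\mathbb P_{\rm out}$ and $\mathbb P_{\rm wild}$. The events in the original proof use $\mathbb P_{\rm in}$ and $\mathbb P_{\rm wild}$, as we do.

## 4. Loss Functions

**Hinge Loss.** On $[0,1]$, the loss $\max\{0,1-(2y-1)t\}$ satisfies (A2) with $L=2$. Taking $c=2$ gives the universal constants $3$, $3$ and $4$ in Proposition 3.1.

**Cross-Entropy Loss.** If the output $t\in[0,1]$ is a logit, the loss $\ln(1+e^t)-yt$ also satisfies (A2) with $L=2$. If the output is a probability in $[\gamma,1-\gamma]$, the log loss $-y\ln t-(1-y)\ln(1-t)$ satisfies (A2) with $L=1/\gamma$. Appendix B.1 shows that some dependence on $\gamma$ is unavoidable.

## 5. Related Work

**Learning from Wild Data.** The guarantee is due to Katz-Samuels et al. (2022), who extend the $0/1$-loss analysis of Blanchard et al. (2010). The mixture identity (2) below appears in their proof, and its $0/1$ version is due to Blanchard et al. We apply it directly, without first identifying the wild optimum. Charoenphakdee et al. (2019) study the same cancellation for general symmetric losses. Du et al. (2024) give guarantees for a different procedure, which first filters candidate outliers from the wild sample.

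**Constrained Learning.** Relaxing an empirical constraint so that the population optimum stays feasible is standard in Neyman–Pearson classification (Scott & Nowak, 2005). Rigollet & Tong (2011) treat convex surrogates with a tightened constraint.

**Rademacher Bounds.** The inequality in Lemma A.1 is classical (Koltchinskii & Panchenko, 2002; Bartlett & Mendelson, 2002; Meir & Zhang, 2003), and our proof rearranges known ideas. Pairing two parameters against one sign comes from the contraction proof of Meir & Zhang; see also Maurer (2016). The independent copy comes from symmetrization, and the exponential estimate is that of Azuma (1967). A potential with observed past and randomly signed future is used in online learning by Rakhlin et al. (2012).

The usual proof goes through the sample three times: to concentrate the supremum, to symmetrize it, and to remove the loss. Here one two-point inequality does the last two jobs, and the potential it controls does the first. The Rademacher complexity of the loss class never appears.

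## 6. Conclusion

The guarantee for training on wild data follows from the identity $\sigma(t)+\sigma(-t)=1$ and one supermartingale. The argument applies unchanged to any other $1$-Lipschitz, $[0,1]$-valued OOD loss with this symmetry.

## A. Proof of Proposition 3.1

We first prove the only lemma.

**Lemma A.1.** *Let $z_1,\dots,z_k$ be i.i.d. with law $\mathbb P$. Suppose that $\ell_\theta$ is $[0,1]$-valued, $h_\theta$ is real-valued, and*
$$|\ell_\theta(z)-\ell_{\theta'}(z)|\le|h_\theta(z)-h_{\theta'}(z)|\quad\text{for all }\theta,\theta',z.$$
*Put $D_\theta(z)=\mathbb E\ell_\theta-\ell_\theta(z)$. Then for $s>0$, with probability at least $1-e^{-ks^2/2}$,*
$$\sup_\theta\frac1k\sum_{i=1}^kD_\theta(z_i)\le2\,\mathfrak R_k(h,\mathbb P)+s.$$

*Proof.* **One point.** Given real numbers $(a_\theta)$, let $M(z)=\mathbb E_\eta\sup_\theta\,[a_\theta+2\eta h_\theta(z)]$. We claim that
$$\mathbb E_z\sup_\theta\,[a_\theta+D_\theta(z)]\le\mathbb E_zM(z).\tag{$*$}$$
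Of any two parameters $\theta,\theta'$, use the one with the larger value of $h$ at $z$ when $\eta=1$, and the other when $\eta=-1$. With the hypothesis on $\ell$, this gives
$$M(z)\ge\tfrac12(a_\theta+a_{\theta'})+|\ell_\theta(z)-\ell_{\theta'}(z)|.$$
Adding this inequality at two points $z,z'$ yields
$$M(z)+M(z')\ge[a_\theta+\ell_\theta(z')-\ell_\theta(z)]+[a_{\theta'}+\ell_{\theta'}(z)-\ell_{\theta'}(z')].$$
Take the supremum of each bracket, and draw $z,z'$ independently from $\mathbb P$. The two suprema have the same law, so
$$\mathbb E M\ge\mathbb E\sup_\theta\,[a_\theta+\ell_\theta(z')-\ell_\theta(z)].$$
Moving $\mathbb E_{z'}$ inside the supremum proves $(*)$.

**The whole sample.** For $0\le j\le k$, define the following function of $z_1,\dots,z_j$:
$$V_j=\mathbb E_{z_{j+1},\dots,z_k}\,\mathbb E_\eta\sup_\theta\Big[\sum_{i\le j}D_\theta(z_i)+2\sum_{i>j}\eta_ih_\theta(z_i)\Big].$$
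The average over signs is at least $-k$, so the data points can be integrated in any order. We have $V_k=\sup_\theta\sum_iD_\theta(z_i)$ and $V_0=2k\,\mathfrak R_k(h,\mathbb P)$, which we may assume finite.

Apply $(*)$ with $a_\theta$ equal to the sum of the terms with $i\ne j$, and average over the later points and signs. This gives $\mathbb E_{z_j}V_j\le V_{j-1}$. Also, changing $z_j$ changes $V_j$ by at most $1$. By induction every $V_j$ is finite, and the variables $\Delta_j=V_j-\mathbb E_{z_j}V_j$ satisfy
$$|\Delta_j|\le1,\qquad\mathbb E_{z_j}\Delta_j=0,\qquad V_k-V_0\le\Delta_1+\dots+\Delta_k.$$
Convexity gives $e^{s\Delta_j}\le\cosh s+\Delta_j\sinh s$, so $\mathbb E_{z_j}e^{s\Delta_j}\le\cosh s\le e^{s^2/2}$. Integrating out $z_k,\dots,z_1$ in turn shows that $\mathbb Ee^{s(V_k-V_0)}\le e^{ks^2/2}$. By Markov's inequality, the event $V_k-V_0>ks$ has probability at most $e^{-ks^2/2}$. ∎

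**Proof of Proposition 3.1.** Write $u=\epsilon_n(\mathbb P_{\rm in})$ and $v=\epsilon_m(\mathbb P_{\rm wild})$. Each of the following six statements fails with probability at most $\delta/6$:
$$
\begin{aligned}
R_0&\le\widehat R_0+u\ \text{ on }\Theta, &\qquad \widehat R_0(\theta^*)&\le R_0(\theta^*)+s_n,\\
C&\le\widehat C+Lu\ \text{ on }\Theta, & \widehat C(\theta^*)&\le C(\theta^*)+Ls_n,\\
W&\le\widehat W+v\ \text{ on }\Theta, & \widehat W(\theta^*)&\le W(\theta^*)+s_m.
\end{aligned}
$$
The left column is Lemma A.1, with $s=s_n$ or $s_m$, for the pairs $(\ell,h)=(\sigma(g),g)$, $(\mathcal L_{\rm cls}/L,f)$ and $(\sigma(-g),g)$. The right column is the same lemma for $1-\ell$ on the class $\{\theta^*\}$, with $h=0$. Suppose that all six hold.

Since $\epsilon\ge Ls_n\ge s_n$, the parameter $\theta^*$ is feasible for (1). Hence $\widehat W(\widehat\theta)\le\widehat W(\theta^*)$, and the last row gives $W(\widehat\theta)-W(\theta^*)\le v+s_m\le 2v$. Because $\sigma(-t)=1-\sigma(t)$,
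$$W=\pi R_1+(1-\pi)(1-R_0).\tag{2}$$
Feasibility of $\widehat\theta$ and the left column give
$$R_0(\widehat\theta)\le\alpha+\epsilon+u,\qquad C(\widehat\theta)\le\tau+\epsilon+Lu.\tag{3}$$
Subtracting (2) at $\theta^*$ from (2) at $\widehat\theta$, and using (A1), we get
$$\pi\big(R_1(\widehat\theta)-\mathtt{opt}\big)=W(\widehat\theta)-W(\theta^*)+(1-\pi)\big(R_0(\widehat\theta)-\alpha\big)\le2v+(1-\pi)(\epsilon+u).\tag{4}$$
Finally, substitute $u\le\epsilon_n$, $v\le\epsilon_m$, $\epsilon\le c\epsilon_n$ and $2\le c+1$ into (3) and (4). ∎

## B. The Statement as Printed

This appendix justifies the two corrections in Section 3.2 and is not used in the proof above.

In the examples, $m=n$, $\alpha=1/2$ and $\delta=1/10$. The tolerance constant $c>0$ and the constants in the three conclusions are arbitrary but fixed, and $n$ is large. Every example satisfies Assumption B.2 of Katz-Samuels et al. We use the fact that a family of constant functions with values in an interval of length $1$ has complexity at most $\frac12\mathbb E\big|\frac1n\sum_i\eta_i\big|\le\frac1{2\sqrt n}$.

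### B.1 The Unrestricted Log Loss

Conclusion 2 remains true for this loss, since its proof uses only the feasibility of $\widehat\theta$ and the bound $R_0\le\widehat R_0+u$. The other two conclusions fail.

Let $\pi=1/2$, $\tau=1$, $\Theta=\{0,1\}$ and $g_0\equiv0$. Let the label be independent of the input, with $\Pr(y=1)=1/(4n)$. All functions below are constant, so $s_n\le\epsilon_n\le s_n+n^{-1/2}$, whichever distributions are used to define $\epsilon_n$. The tolerance is $\epsilon=c\epsilon_n$.

**Conclusion 3 fails.** Take $f_0\equiv1/2$, $f_1\equiv e^{-8n}$ and $g_1\equiv1/n$. Only $\theta^*=0$ satisfies $R_0\le\alpha$. It does so with equality, and $C(0)=\ln2\le\tau$.

With probability at least $3/4$, every observed label is $0$. Then $\widehat C(1)\le1$ and $\widehat R_0(1)\le\frac12+\frac1{4n}\le\alpha+\epsilon$, while $\widehat W(1)<\widehat W(0)$. So $\widehat\theta=1$. But $C(1)\ge8n/(4n)=\tau+1$.

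**Conclusion 1 fails.** Take $f_0\equiv e^{-2n}$, $f_1\equiv1/2$ and $g_1\equiv-1$. Then $\theta^*=0$ minimizes $R_1$, with $R_0(0)=\alpha$ and $C(0)\le\frac12-\ln(1-e^{-2})<\tau$. Thus $\mathtt{opt}=1/2$.

With probability at least $1-e^{-1/4}>1/5$, some observed label is $1$. Then $\widehat C(0)\ge2>\tau+\epsilon$. The parameter $1$ is always feasible, so $\widehat\theta=1$. But $R_1(1)=\sigma(1)>\mathtt{opt}+1/5$.

### B.2 Complexity under the OOD Distribution

Now assume (A1) and (A2), but use the printed quantity $\epsilon_k'=\max\{\epsilon_k(\mathbb P_{\rm out}),\epsilon_k(\mathbb P_{\rm wild})\}$ and the tolerance $\epsilon=c\epsilon_n'$.

**What survives.** For any family $h$,
$$(1-\pi)\,\mathfrak R_k(h,\mathbb P_{\rm in})\le\mathfrak R_k(h,\mathbb P_{\rm wild}).$$
To see this, generate the $i$th wild point by flipping a coin $b_i\sim\mathrm{Bernoulli}(1-\pi)$, taking an independent ID point $x_i$ if $b_i=1$ and an OOD point otherwise. Averaging the signs with $b_i=0$ inside the supremum leaves $\sup_\theta\frac1k\sum_ib_i\eta_ih_\theta(x_i)$. Averaging the coins inside the supremum then replaces each $b_i$ by $1-\pi$. Neither step increases the expectation.

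It follows that $(1-\pi)u\le\epsilon_n'$, and $v\le\epsilon_m'$ by definition. For $c\ge L$, inequalities (3) and (4) still hold, because they required only $\epsilon\ge Ls_n$. So conclusion 1 holds with $\epsilon'_k$ in place of $\epsilon_k$, for every $\pi$ and with the same constant. For $\pi<1$, conclusions 2 and 3 hold with constants $c+\frac1{1-\pi}$ and $c+\frac L{1-\pi}$. These are at most $c+2$ and $c+2L$ when $\pi\le1/2$.

**Conclusions 2 and 3 fail at $\pi=1$.** Use the hinge loss, with $y\equiv1$ and $\tau=0$. Let $\mathbb P_{\rm in}$ be uniform on $\{1,\dots,2n\}$, and let $\mathbb P_{\rm out}$ be the point mass at $0$. The class consists of $(f_{\theta^*},g_{\theta^*})\equiv(1,0)$ together with
$$(f_S,g_S)=(\mathbf 1_S,\,1-\mathbf 1_S),\qquad S\subset\{1,\dots,2n\},\ |S|=n.$$
Under $\mathbb P_{\rm out}=\mathbb P_{\rm wild}$ all these functions are almost surely constant, so $\epsilon_n'\le s_n+n^{-1/2}\to0$. We have $R_0(\theta^*)=\alpha$ and $C(\theta^*)=0$, whereas every $S$ has
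$$R_0(S)=\tfrac14+\tfrac12\sigma(1)>\alpha+\tfrac1{10},\qquad C(S)=\tau+\tfrac12.$$
Some $S$ contains the whole ID sample. It is feasible for (1), and $\widehat W(S)=\sigma(-1)<\widehat W(\theta^*)$. Every minimizer is therefore one of the sets $S$, and both conclusions fail with probability one.
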